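\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Pb}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lin}{L_{\mathrm{in}}}
\newcommand{\Lout}{L_{\mathrm{out}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\per}{per}

\title{Exact sampling from proposals with unknown normalizing constants: the optimal cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

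\begin{document}
\maketitle

\begin{abstract}
Umbrella sampling and Bayesian model averaging need draws from a target built from several unnormalized densities, while samplers often exist only for each density separately. We determine how many independent draws from these proposals must be spent on each exact draw from the target. Procedures are required to remain exact when all the densities are multiplied by a common unknown function, as methods based on density ratios do. We consider any finite family of proposals with a connected overlap graph, and any nondegenerate target bounded by a linear combination of them. The smallest cost per draw, as the number of draws grows, is then the value of an explicit convex program. No parametric, smoothness or moment assumption is needed. The optimum is attained by rejection sampling on blocks, whose validity rests on van der Waerden's inequality for permanents. Blocks are essential: in an example with $K$ proposals the cost per draw is at most $K$, whereas a single exact draw requires at least a constant times $K^{3/2}$. For two proposals, we settle a question of Gu\'edon, Baey and Kuhn. Their mixture proposal can be sampled exactly from its components, but ratio importance sampling fed in this way cannot improve on optimally allocated bridge sampling. For two unit-variance Gaussians at distance at least $4$, the balanced mixture costs exactly the inverse of their overlap index.
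\end{abstract}

\section{Introduction}

Many Monte Carlo methods work best with draws from a distribution that combines several others. In Bayesian statistics, the model-averaged posterior is a mixture of the posteriors of the competing models. In the computation of free energies and likelihood ratios, an umbrella distribution covers the states that are being compared \citep{torrie,chenshao}. A sampler for each component is often at hand. However, the weights of the components depend on their normalizing constants, which are unknown. Replacing these constants by estimates gives draws that are neither exact nor independent.

This difficulty appears clearly in the work of \citet{saris}. Their SARIS algorithm estimates the ratio of the normalizing constants of two densities $p_0\propto f_0$ and $p_1\propto f_1$. When it is fed with draws from densities proportional to $f_0+rf_1$, its asymptotic variance is that of optimal bridge sampling \citep{bennett,mengwong} multiplied by the overlap index $\Psi\leq1$. The gain is large when the overlap is small. The authors therefore ask for a way of sampling from this mixture that uses only draws from $p_0$ and $p_1$. Behind their question lies a general one, which for a single proposal is answered by rejection sampling. Given samplers for several unnormalized densities, what is the price of an exact draw from another one?

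We answer this question in the model of \citet{kong}, where the densities are known and the base measure is not. Suppose that the overlap graph of the proposals $p_1,\dots,p_K$ is connected, and that the target $q$ is not a point mass and is bounded by a linear combination of them. The optimal asymptotic number of proposal draws per exact target draw is then
\begin{equation}\label{eq:rho}
\rho=\min\Big\{\sum_{i=1}^K a_i\ :\ a_i\geq0,\quad \sum_{i=1}^K a_i\Lambda_{p_i}(h)\geq\Lambda_q(h)\ \text{ for all bounded } h\Big\},
\end{equation}
where $\Lambda_p(h)=\log\E_p[e^h]-\E_p[h]$. The lower bound is a classical information inequality. Our main contribution is to show that it is attained, by one sequence of procedures and for every base measure, although the unknown ranges over an infinite-dimensional set that is not compact. The procedure pools a large block of draws and removes from it an exact sample from $q$. We also show that this can be cheaper, by a factor of order $\sqrt K$, than any method that produces its draws one at a time. For two proposals, we obtain the cost of a single draw from a mixture up to a universal constant, and a closed form for $\rho$ in a class of symmetric problems. Throughout, the proposal draws are independent and exact, and the cost is their number.

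The paper is organized as follows. Section \ref{sec:setting} introduces the problem and reviews related work. Section \ref{sec:block} describes the block procedure and states its properties. Section \ref{sec:two} is devoted to two proposals and to the estimation of ratios of normalizing constants. Section \ref{sec:conc} concludes. All proofs are in the appendix.

\section{Sampling with unknown normalizing constants}\label{sec:setting}

\subsection{Statistical setting and objective}

Let $\mathcal Z$ be a Borel subset of $\R^d$, let $K\geq2$, and let $f_1,\dots,f_K,g$ be known nonnegative Borel functions on $\mathcal Z$. Given a $\sigma$-finite measure $\mu$, we write
\[
c_i=\int f_i\,d\mu,\qquad p_i=\frac{f_i}{c_i},\qquad q=\frac{g}{\int g\,d\mu}.
\]
We can request independent draws from the proposals $p_i$, and we want independent draws from the target $q$. Densities and integrals are taken with respect to $\mu$ unless stated otherwise.

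\begin{example}[\textbf{ratio importance sampling}]
With two functions $f_0$ and $f_1$, the proposals used by SARIS correspond to $g=f_0+rf_1$ and $g=|f_0-rf_1|$, where $r>0$ is the current estimate of $r^*=c_0/c_1$.
\end{example}

\begin{example}[\textbf{Bayesian model averaging}]
Let $f_i$ be the product of the prior probability, the prior density and the likelihood of model $i$, on a common parameter space. Then $p_i$ is the posterior under model $i$, and $g=\sum_if_i$ gives the model-averaged posterior. Its weights are the unknown posterior probabilities of the models.
\end{example}

If $\mu$ could be used freely, the constants could be computed by quadrature. Following \citet{vardi} and \citet{kong}, we treat $\mu$ as the unknown. We fix a $\sigma$-finite measure $\mu_0$ for which $0<c_i<\infty$ for all $i$. We denote by $\M$ the set of measures $u\mu_0$, with $0<u<\infty$, for which the $c_i$ are finite. Replacing $\mu$ by $u\mu$ amounts to multiplying all of $f_1,\dots,f_K,g$ by $u$. A method that sees only their ratios at the sampled points, such as rejection sampling or bridge sampling, cannot tell the difference.

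A \emph{procedure} requests draws one at a time, choosing each proposal from the past and from auxiliary random numbers. It then stops and returns $N$ points. It is \emph{exact} if, for every $\mu\in\M$, it stops almost surely and the $N$ points are independent with density $q$. We denote by $T$ the total number of requests. Our objective is to minimize $\E_\mu[T]/N$.

\begin{assumption}\label{ass:conn}
The graph on $\{1,\dots,K\}$ that joins $i$ and $l$ when $\mu_0(f_if_l>0)>0$ is connected.
\end{assumption}

\begin{assumption}\label{ass:dom}
The measure $g\mu_0$ is neither zero nor concentrated at one point, and there are $\lambda_1,\dots,\lambda_K>0$ such that $g\leq F:=\sum_i\lambda_if_i$ almost everywhere.
\end{assumption}

The first assumption is the usual condition for the ratios $c_i/c_l$ to be identifiable. The bound in the second is necessary for a finite expected cost (Remark \ref{rem:nec}). We discard the points where all the $f_i$ vanish.

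\subsection{State of the art}

\paragraph{Estimation of the constants}
The ratios $c_i/c_l$ are estimated efficiently by bridge sampling and its multi-sample version \citep{vardi,gill,mengwong,kong}. \citet{micaletto} gives finite-sample upper and lower bounds in the same model. These results concern estimation, and do not provide exact draws. For two densities, \citet{chenshao} identify the best distribution from which to sample, and \citet{saris} reach its variance by stochastic approximation. Both assume that this distribution can be sampled.

\paragraph{Bernoulli factories and perfect simulation}
A Bernoulli factory turns coins of unknown bias into a coin whose bias is a prescribed function of it \citep{keane,nacu}. Rational functions are treated by \citet{morina}, and ratios by the two-coin algorithm of \citet{goncalves}. \citet{propp} sample exactly from the stationary law of an unknown Markov chain by means of random spanning trees. Our Algorithms \ref{alg:tree} and \ref{alg:coin} are direct applications of these ideas. Information-theoretic lower bounds for Bernoulli factories, with matching orders for particular functions, are given by \citet{huber} and \citet{mendo}. These methods produce one output at a time.

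\paragraph{Comparison of experiments}
The lower bound in \eqref{eq:rho} follows the change of measure argument of \citet{wald} and \citet{chernoff}. For two hypotheses and fixed sample sizes, \citet{mu} show that exact reproduction of one experiment from another is governed by R\'enyi divergences. The work closest to our main theorem is that of \citet{liliu}, who compare experiments under sequential sampling through Kullback--Leibler divergences. They also reproduce an experiment exactly by a rejection step. Their construction proposes one of finitely many states, whereas here the state is an arbitrary measure and the output lives in a general space.

\section{Rejection sampling on blocks}\label{sec:block}

\subsection{Description of the algorithm}\label{sec:desc}

We say that $a\in[0,\infty)^K$ is \emph{admissible} at $\mu$ if it satisfies the constraint in \eqref{eq:rho} for all bounded Borel functions $h$. We write $|a|=\sum_ia_i$ for such vectors, and $\rho(\mu)$ for the value of \eqref{eq:rho}. The quantity $\Lambda_p(h)$ is the Kullback--Leibler divergence from $p$ to the density proportional to $pe^h$. It is nonnegative, so that increasing an admissible vector leaves it admissible.

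We first need some exact procedure, however slow. The following one is based on the Markov chain tree theorem \citep{anantharam}.

\begin{algo}[\textbf{tree rejection}]\label{alg:tree}
Repeat the following steps until a point is returned.
\begin{enumerate}
\item For each $i$, draw $Z_i$ from $p_i$, and draw an arrow from $i$ to $l$ with probability $\lambda_lf_l(Z_i)/F(Z_i)$.
\item Choose $j$ uniformly in $\{1,\dots,K\}$. If the arrows of the indices $i\neq j$ form a spanning tree directed towards $j$, return $Z_j$ with probability $g(Z_j)/F(Z_j)$.
\end{enumerate}
\end{algo}

\begin{proposition}\label{prop:adm}
Under Assumptions \ref{ass:conn} and \ref{ass:dom}, the following holds for every $\mu\in\M$.
\begin{enumerate}
\item[(i)] Algorithm \ref{alg:tree} is exact, and each round succeeds with a probability $s_0(\mu)>0$.
\item[(ii)] If an exact procedure returns $N$ points after $T_i$ requests to $p_i$, and $\E_\mu[T]<\infty$, then $(\E_\mu[T_i]/N)_i$ is admissible.
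\item[(iii)] Every admissible $a$ satisfies $q\leq\sum_ia_ip_i$ almost everywhere, and $\Var_q(h)\leq\sum_ia_i\Var_{p_i}(h)$ for all bounded $h$.
\end{enumerate}
In particular $1\leq\rho(\mu)<\infty$.
\end{proposition}

\begin{remark}\label{rem:nec}
The proofs of (ii) and (iii) do not use the bound $g\leq F$. For an integrable $g$ with no such bound, every exact procedure therefore has infinite expected cost.
\end{remark}

We now describe the block procedure. It is tuned for one measure $\mu\in\M$, and will be exact for all of them. Fix $\delta\in(0,1/2)$, and a vector $a$ of positive rationals such that $(1-2\eta)a$ is admissible at $\mu$ for some $\eta\in(0,1/2)$. Let $B$ be an integer such that the numbers $n_i=Ba_i$ are integers, and let $n=B|a|$. We set
\[
m=\sum_ia_ip_i,\qquad \nu=m-q,\qquad \pi_i=\frac{a_ip_i}{m},\qquad \sigma=\frac qm,\qquad \tau=\frac{(p_1,\dots,p_K,q)}{m}.
\]
By Proposition \ref{prop:adm}, $\nu\geq\eta m$. Let $D\subset\R^{K+1}$ be the support of the law of $\tau$ under $m$. It is compact, and we remove from $\mathcal Z$ the null set $\{\tau\notin D\}$.

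The idea is to make a pooled sample, with $n_i$ draws from each $p_i$, look like $B$ draws from $q$ together with $n-B$ discarded points. On average the discarded points must follow $\nu$. Their fluctuations must also make up the difference between those of the pooled sample and those of the output. We arrange this by a weight $\omega$.

Let $V$ be the space spanned by the functions $p_i/\nu$ and $q/\nu$, which contains the constants. Let $U$ be a vector whose coordinates form an orthonormal basis, in $L^2(\nu\mu)$, of $\{\phi\in V:\int\nu\phi=0\}$. The matrix
\[
\Gamma=\sum_ia_i\Cov_{p_i}(U)-\Cov_q(U)\ \succeq\ \eta\sum_ia_i\Cov_{p_i}(U)
\]
is positive definite by Assumption \ref{ass:conn}. Let $\varphi_\Gamma$ and $\varphi_I$ be the centred Gaussian densities with covariances $\Gamma$ and the identity. Choose a continuous function $\omega_0$ with compact support such that
\[
0\leq\omega_0\leq\varphi_\Gamma/\varphi_I,\qquad \int\omega_0(w)\varphi_I(w)\,dw>1-\delta .
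\]
(If $V$ contains only constants, take $\omega_0=1$.) For $\by=(y_1,\dots,y_{n-B})$, let $W(\by)=B^{-1/2}\sum_jU(y_j)$. Let $E_R$ be the set of those $\by$ for which
\begin{equation}\label{eq:disc}
\Big|\sum_j\one\{\tau(y_j)\in H\}-B\int\nu\,\one\{\tau\in H\}\Big|\leq R\sqrt B\quad\text{for every open half-space }H\subset\R^{K+1}.
\end{equation}
The weight is $\omega(\by)=\omega_0(W(\by))\,\one\{\by\in E_R\}$, where the constant $R$ will be chosen large.

Given $\bz=(z_1,\dots,z_n)$, consider under $\Pb_\bz$ independent labels $I_j\in\{1,\dots,K\}$ and $J_j\in\{0,1\}$, with $\Pb_\bz(I_j=i)=\pi_i(z_j)$ and $\Pb_\bz(J_j=1)=\sigma(z_j)$. We define
\begin{align*}
\Lin(\bz)&=\beta_{\rm in}^{-1}\,\Pb_\bz\big(\#\{j:I_j=i\}=n_i\text{ for all }i\big),&
\beta_{\rm in}&=n!\prod_i\frac{(a_i/|a|)^{n_i}}{n_i!},\\
\Lout(\bz)&=\beta_{\rm out}^{-1}\,\E_\bz\Big[\one\Big\{\sum_jJ_j=B\Big\}\,\omega\big((z_j)_{j:J_j=0}\big)\Big],&
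\beta_{\rm out}&=\binom nB\frac{(|a|-1)^{n-B}}{|a|^n}.
\end{align*}

\begin{algo}[\textbf{block rejection}]\label{alg:block}\leavevmode
\begin{enumerate}
\item Draw $n_i$ points from each $p_i$, and arrange them in uniformly random order as $\bz$.
\item Select a subset $S\subset\{1,\dots,n\}$ of size $B$ with probability
\[
\frac{\omega(\bz_{S^c})\prod_{j\in S}\sigma(z_j)\prod_{j\notin S}(1-\sigma(z_j))}{(1+\delta)\,\beta_{\rm out}\,\Lin(\bz)},
\]
and return $\bz_S$.
\item With the remaining probability, return $B$ points produced by Algorithm \ref{alg:tree}.
\end{enumerate}
\end{algo}

\subsection{Theoretical properties}

The probabilities in step 2 add up to $\Lout/((1+\delta)\Lin)$. The difficulty is to show that this is at most one for \emph{every} configuration. A configuration that is very unlikely under the tuning measure is typical under another one, so that none can be neglected.

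\begin{proposition}\label{prop:block}
Under Assumptions \ref{ass:conn} and \ref{ass:dom}, there is an $R$ such that, for all $B$ large enough,
\begin{equation}\label{eq:dom}
\Lout(\bz)\leq(1+\delta)\Lin(\bz)\qquad\text{for all }\bz\in\mathcal Z^n .
\end{equation}
Algorithm \ref{alg:block} is then exact. Under the tuning measure, step 2 succeeds with probability at least $(1-2\delta)/(1+\delta)$.
\end{proposition}

Choosing the tuning from a pilot run leads to our main result.

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{ass:conn} and \ref{ass:dom} hold.
\begin{enumerate}
\item[(i)] Every exact procedure that returns $N$ points satisfies $\E_\mu[T]\geq N\rho(\mu)$ for all $\mu\in\M$.
\item[(ii)] There is a sequence of exact procedures, not depending on $\mu$, of which the $N$th returns $N$ points after $T^{(N)}$ requests, such that
\[
\lim_{N\to\infty}\frac{\E_\mu[T^{(N)}]}{N}=\rho(\mu)\qquad\text{for every }\mu\in\M .
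\]
\end{enumerate}
\end{theorem}

\begin{remark}
The theorem counts draws only. It gives no bound on the arithmetic cost of step 2 and no explicit block size, and the list of tunings used in (ii) is obtained by a countability argument.
\end{remark}

The constraint in \eqref{eq:rho} involves all bounded functions. It has a finite-dimensional form, which is also a key step in the proof of Proposition \ref{prop:block}. For $t\in\R^K$, let $m_t=\sum_ia_ie^{t_i}p_i$.

\begin{proposition}\label{prop:dual}
Let $a$ have positive entries, and suppose that $\nu=\sum_ia_ip_i-q$ is at least a positive multiple of $\sum_ia_ip_i$. Then $a$ is admissible if and only if, for every $t\in\R^K$, there is an $s\in\R$ such that
\begin{equation}\label{eq:dual}
e^sq\leq m_t\ \text{ almost everywhere},\qquad \int\nu\log\frac{m_t-e^sq}{\nu}\ \geq\ a\cdot t-s .
\end{equation}
\end{proposition}

Such vectors are dense among the admissible ones, so that $\rho$ is the infimum of $|a|$ under \eqref{eq:dual}. If the constants were known, ordinary rejection sampling would need only $q\leq\sum_ia_ip_i$. The integral inequality expresses the price of not knowing them.

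\subsection{The gain over single draws}

One might hope to approach $\rho$, at least up to a constant factor, by repeating a well-designed procedure with $N=1$. This is not possible in general.

\begin{proposition}\label{prop:gap}
For every large enough even $K$, there is a problem on a finite space that satisfies Assumptions \ref{ass:conn} and \ref{ass:dom}, with $g$ the sum of half of the $f_i$, and a measure $\mu\in\M$, such that
\[
\rho(\mu)\leq K,\qquad\text{whereas}\qquad \E_\mu[T]\geq K^{3/2}/25
\]
for every exact procedure that returns one point.
\end{proposition}

The bound applies to any exact method that starts afresh for each output, such as coupling from the past or a Bernoulli factory, even if it is tuned for $\mu$. Before it can return a single point, a procedure must rule out hidden mass behind every component of the target. In a block, this work is shared among the outputs.

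\section{Methods using draws from $p_0$ and $p_1$}\label{sec:two}

We now take two proposals, indexed by $0$ and $1$, and keep Assumptions \ref{ass:conn} and \ref{ass:dom}. The overlap index is $\Psi=\int2p_0p_1/(p_0+p_1)$.

\subsection{A single draw from the mixture}

Let $g=f_0+rf_1$ with $r>0$. Then $q=w_0p_0+w_1p_1$, where $w_1=1-w_0=r/(r+r^*)$ is unknown. The two-coin algorithm, applied to the acceptance probabilities of \citet{bennett}, samples from $q$ without any tuning. We write $\tilde f_0=f_0$ and $\tilde f_1=rf_1$.

\begin{algo}[\textbf{two-coin mixture sampler}]\label{alg:coin}
Choose $i\in\{0,1\}$ uniformly and draw $Z$ from $p_i$. With probability $\min\{1,\tilde f_{1-i}(Z)/\tilde f_i(Z)\}$, return a new draw from $p_{1-i}$. Otherwise start again.
\end{algo}

\begin{proposition}\label{prop:coin}
Let $\Omega=(w_0w_1)^{-1}\int\min(w_0p_0,w_1p_1)$. Algorithm \ref{alg:coin} is exact, and its expected cost is $1+2/\Omega\leq4/\Omega$. Every exact procedure that returns one point satisfies $\E_\mu[T]\geq1/(30\,\Omega)$.
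\end{proposition}

Thus the sampling step of SARIS with the mixture proposal can be carried out exactly with draws from $p_0$ and $p_1$. For the proposal $|f_0-rf_1|$, it suffices to add a rejection step.

\subsection{Many draws, and the estimation of the ratio}

The limiting mixture of SARIS is $q=(p_0+p_1)/2$. We set $x=(p_1-p_0)/(p_1+p_0)$, so that $\Psi=\E_q[1-x^2]$.

\begin{proposition}\label{prop:closed}
For $q=(p_0+p_1)/2$ we have $1/(2\Psi)\leq\rho\leq1+2/\Psi$. If moreover the law of $x$ under $q$ is symmetric and
\begin{equation}\label{eq:cond}
\E_q\big[(1-x^2)^2\big]\leq\Psi(1-\Psi)^2,
\end{equation}
then $\rho=1/\Psi$. These two conditions hold when $p_0$ and $p_1$ are unit-variance Gaussian densities on $\R$ whose means differ by at least $4$.
\end{proposition}

We can now measure the variance of an estimator of $r^*$ per draw actually requested. With draws from $q$, the asymptotic variance of ratio importance sampling, and that of SARIS with limiting proposal $q$, is
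\[
V_{\rm saris}(q)={r^*}^2\int\frac{(p_0-p_1)^2}{q}
\]
\citep{chenshao,saris}. With fractions $s$ and $1-s$ of the draws taken from $p_1$ and $p_0$, that of optimal bridge sampling is
\[
V_{\rm bridge}(s)={r^*}^2\,\frac{I_s^{-1}-1}{s(1-s)},\qquad I_s=\int\frac{p_0p_1}{(1-s)p_0+sp_1}
\]
\citep{mengwong}.

\begin{proposition}\label{prop:nogain}
For every target $q$ that satisfies Assumption \ref{ass:dom}, $\rho\,V_{\rm saris}(q)\geq\inf_{0<s<1}V_{\rm bridge}(s)$.
\end{proposition}

This agrees with the efficiency of bridge sampling in this model \citep{gill}. For the balanced mixture, \citet{saris} found that $V_{\rm saris}(q)=\Psi\,V_{\rm bridge}(1/2)$. Under the two conditions of Proposition \ref{prop:closed}, this identity reads
\[
\rho\,V_{\rm saris}(q)=V_{\rm bridge}(1/2).
\]
The factor $\Psi$ is then exactly the rate at which draws from the components can be exchanged for draws from the mixture. Any gain over bridge sampling has to come from a new sampler.

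\section{Conclusion}\label{sec:conc}

We have determined the asymptotic number of proposal draws needed for each exact draw from a target when the base measure is unknown. The result holds for finitely many proposals with a connected overlap graph, and for every nondegenerate target bounded by a linear combination of them. The optimum is reached by rejection on blocks, and methods that produce one draw at a time can miss it by a polynomial factor. For two proposals, the mixture used by SARIS can be sampled from its components, at a price that offsets its advantage in variance.

Several questions remain. It would be useful to have an explicit block size and a fast implementation of the selection step. The cost of a single draw is known here only for mixtures of two proposals, and we do not know its order for general $K$. Finally, our results assume independent draws, and a theory for Markov chain samplers would have to deal with approximate outputs.

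\appendix
\section{Proofs}

We write $\|t\|$ for the Euclidean norm of a vector and $\|\psi\|_\infty$ for the supremum norm of a function. Two published results are used.

\begin{itemize}
\item \emph{Van der Waerden's inequality}, proved by Egorychev and Falikman, in the form given by \citet{gurvits}: every nonnegative $n\times n$ matrix $M$ satisfies
\begin{equation}\label{eq:vdw}
\per(M)\geq\frac{n!}{n^n}\inf_{y\in(0,\infty)^n}\frac{\prod_j\sum_kM_{jk}y_k}{\prod_ky_k}.
\end{equation}
\item \emph{The Vapnik--Chervonenkis bound} \citep[Theorems 2.6.7 and 2.14.1]{vdvw}: for $k$ independent points of $\R^{K+1}$ with a common law, the supremum over open half-spaces of the absolute difference between the count and its mean has expectation at most $C_K\sqrt k$. The supremum is measurable, since it can be restricted to rational half-spaces.
\end{itemize}

\subsection{Proof of Proposition \ref{prop:adm}}

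(i) Let $d_i=\lambda_ic_i$ and $C_{il}=\int\lambda_if_i\lambda_lf_l/F$. The arrow from $i$ points to $l$ with probability $C_{il}/d_i$. Let $\mathcal T$ be the sum, over undirected spanning trees, of the product of the $C_{il}$ along the edges. It is positive by Assumption \ref{ass:conn}. Since $C$ is symmetric, the arrows of the indices $i\neq j$ form a tree directed towards $j$ with probability $\mathcal T/\prod_{i\neq j}d_i$, independently of $Z_j$. The point returned in one round thus has the sub-probability density
\[
\frac1K\sum_j\frac{\mathcal T}{\prod_{i\neq j}d_i}\,\frac{\lambda_jf_j}{d_j}\,\frac gF=\frac{\mathcal T}{K\prod_id_i}\;g .
\]

(ii) For bounded $h$, the measure $e^h\mu$ belongs to $\M$. Consider the record of the procedure up to its stopping time. Its log-likelihood ratio between $\mu$ and $e^h\mu$ is a sum of bounded terms, one for each request, and a request to $p_i$ contributes a term of conditional mean $\Lambda_{p_i}(h)$. By Wald's identity, the Kullback--Leibler divergence between the two laws of the record is $\sum_i\E_\mu[T_i]\Lambda_{p_i}(h)$. The output is a function of the record, and by exactness the divergence between its two laws is $N\Lambda_q(h)$. The data processing inequality concludes.

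(iii) The variance inequality follows on replacing $h$ by $\varepsilon h$ and letting $\varepsilon\to0$. Next let $A$ be a Borel set with $q(A):=\int_Aq<1$, and take $h=-t\one_A$ with $t>0$. Then $\Lambda_{p_i}(h)\leq tp_i(A)$ and $\Lambda_q(h)\geq tq(A)+\log(1-q(A))$. Letting $t\to\infty$ gives $q(A)\leq\sum_ia_ip_i(A)$. Since $q$ is not a point mass, a set with $q(A)=1$ splits into two sets of probability less than one. The inequality therefore holds for every $A$.

By (i) and (ii), admissible vectors exist. They form a closed set, and $|a|\geq1$ on this set by (iii). \hfill$\square$

\subsection{Proof of Proposition \ref{prop:dual}}

Let $u=e^h$ with $h$ bounded, and write $A_i=\int p_iu$ and $A=\int qu$. Admissibility means that, for all such $u$,
\begin{equation}\label{eq:primal}
-\int\nu\log u\ \geq\ \log A-\sum_ia_i\log A_i .
\end{equation}

Suppose that \eqref{eq:dual} holds, and take $t_i=-\log A_i$, so that $\int um_t=|a|$. Using $\log y\leq y-1$ twice, and $\int\nu=|a|-1$, we get
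\[
\int\nu\log u+a\cdot t-s\leq\int\nu\log\frac{u(m_t-e^sq)}{\nu}\leq1-e^sA\leq-s-\log A .
\]
This is \eqref{eq:primal}.

Conversely, suppose that \eqref{eq:primal} holds, and fix $t$. Since $\log A_i\leq e^{t_i}A_i-1-t_i$,
\begin{equation}\label{eq:dagger}
-\int\nu\log u\ \geq\ a\cdot t+|a|-\int m_tu+\log\int qu .
\end{equation}
Let $\lambda^*\in(0,\infty)$ be the essential infimum of $m_t/q$ on $\{q>0\}$. For $0<\lambda<\lambda^*$, the function $u_\lambda=\nu/(m_t-\lambda q)$ is bounded away from zero and infinity. The map $\lambda\mapsto\lambda\int qu_\lambda$ is continuous and tends to $0$ at $0$.

If this map takes the value $1$ at some $\lambda<\lambda^*$, then $\int m_tu_\lambda=\int\nu+1=|a|$. Hence \eqref{eq:dagger} gives \eqref{eq:dual} with $s=\log\lambda$.

Otherwise the map stays below $1$. For $\varepsilon>0$, let $G=\{q>0,\ m_t<(\lambda^*+\varepsilon)q\}$, and take $u=u_\lambda+\theta\one_G$, with $\theta>0$ such that $\lambda\int qu=1$. Then $\theta\int_Gq\leq1/\lambda$, and so
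\[
\int m_tu=1+\int\nu+\theta\int_G(m_t-\lambda q)\leq|a|+\frac{\lambda^*+\varepsilon-\lambda}{\lambda}.
\]
As $u\geq u_\lambda$, inequality \eqref{eq:dagger} yields
\[
\int\nu\log\frac{m_t-\lambda q}{\nu}\geq a\cdot t-\log\lambda-\frac{\lambda^*+\varepsilon-\lambda}{\lambda}.
\]
We let $\varepsilon\to0$ and $\lambda\uparrow\lambda^*$. By monotone convergence, \eqref{eq:dual} holds with $s=\log\lambda^*$. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:block}}

Below, $c$ and $C$ denote positive constants that may depend on $\mu,a,\eta,\delta,\omega_0$ and $R$, but not on $B$, $\bz$ or $t$.

\paragraph{Choice of $R$}
Let the $n-B=B(|a|-1)$ coordinates of $\by$ be independent with density $\nu/(|a|-1)$. Then $W(\by)$ converges in law to a standard Gaussian vector. By the Vapnik--Chervonenkis bound, $\Pb(\by\notin E_R)\to0$ as $R\to\infty$, uniformly in $B$. We can thus fix $R$ such that
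\begin{equation}\label{eq:mass}
\E[\omega(\by)]\geq1-2\delta\qquad\text{for all large }B.
\end{equation}

We record two consequences of \eqref{eq:disc}. Call a bounded function $\psi$ \emph{regular} if each set $\{\psi>y\}$ is empty, is $\mathcal Z$, or has the form $\{\tau\in H\}$ for an open half-space $H$. All elements of $V$ are regular. Integrating \eqref{eq:disc} over the levels gives
\begin{equation}\label{eq:E1}
\Big|\sum_j\psi(y_j)-B\int\nu\psi\Big|\leq2R\sqrt B\,\|\psi\|_\infty\qquad\text{for $\psi$ regular and }\by\in E_R .
\end{equation}
By the Cram\'er--Wold theorem, for every continuous function $\phi$ of $\tau\in D$,
\begin{equation}\label{eq:E2}
\sup_{\by\in E_R}\Big|\frac1B\sum_j\phi(y_j)-\int\nu\phi\Big|\longrightarrow0\qquad\text{as }B\to\infty .
\end{equation}

\paragraph{A strict form of the dual inequality}
Let $\Phi(t)=\int m\log(m_t/m)-a\cdot t$. This function is convex and vanishes at $0$ together with its gradient. Its Hessian at $0$ is the Laplacian of the graph with edge weights $\int m\pi_i\pi_l$, which is connected. Hence
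\begin{equation}\label{eq:Phi}
\Phi(t)\geq c\min(\|t\|^2,\|t\|)\qquad\text{on }\ \mathcal H=\Big\{t:\sum_it_i=0\Big\}.
\end{equation}

Proposition \ref{prop:dual} applies to $(1-\eta)a$, because $\nu':=(1-\eta)m-q\geq\eta m$. For each $t$, it gives a number $s=s(t)$ with $e^sq\leq(1-\eta)m_t$. This inequality is a closed condition on $\tau$, so it holds at every point of $\mathcal Z$. Set
\[
\psi_t=\log\frac{m_t-e^sq}{\nu},
\]
which is regular. Since $\nu=\nu'+\eta m$, the log-sum inequality gives
\[
\nu\psi_t\geq\nu'\log\frac{(1-\eta)m_t-e^sq}{\nu'}+\eta m\log\frac{m_t}{m}.
\]
Integrating and using \eqref{eq:dual} for $(1-\eta)a$, we obtain
\begin{equation}\label{eq:strict}
s+\int\nu\psi_t\geq a\cdot t+\eta\,\Phi(t).
\end{equation}

We also claim that
\begin{equation}\label{eq:lip}
|s|+\|\psi_t\|_\infty\leq C\|t\| .
\end{equation}
Indeed, $\eta m_t\leq m_t-e^sq\leq m_t$ and $\eta m\leq\nu\leq m$, so that $\|\psi_t\|_\infty\leq\|t\|+\log(1/\eta)$. Moreover $e^s\leq|a|e^{\|t\|}$, and \eqref{eq:strict} bounds $s$ from below. This proves \eqref{eq:lip} for $\|t\|\geq1$. For $\|t\|\leq1$, we insert $\psi_t\leq e^{\psi_t}-1$ in \eqref{eq:strict} and get
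\[
e^s-1-s\leq\sum_ia_i(e^{t_i}-1-t_i).
\]
Hence $|s|\leq C\|t\|$, and then $|e^{\psi_t}-1|\leq C\|t\|$. As $\psi_t$ is bounded uniformly over $\|t\|\leq1$, the claim follows.

\paragraph{A lower bound on $\Lin$}
Define
\[
H_\bz(t)=\sum_j\log\frac{m_t(z_j)}{m(z_j)}-B\,a\cdot t .
\]
This function is unchanged when a constant is added to all the coordinates of $t$. Let $M$ be the $n\times n$ matrix that has, for each $i$, $n_i$ columns equal to $(|a|\,p_i(z_j)/m(z_j))_j$. Then $\per(M)=n!\,\Lin(\bz)$. Given $y$ in \eqref{eq:vdw}, let $e^{t_i}$ be the arithmetic mean of the $y_k$ over the columns of type $i$. Then $\sum_kM_{jk}y_k=n\,m_t(z_j)/m(z_j)$, and $\prod_ky_k\leq e^{Ba\cdot t}$. Therefore
\begin{equation}\label{eq:Lin}
\Lin(\bz)\geq\exp\Big(\inf_{t\in\mathcal H}H_\bz(t)\Big).
\end{equation}

\paragraph{Proof of \eqref{eq:dom}}
Suppose that, along a sequence $B\to\infty$, there are configurations $\bz=\bz_B$ with
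\begin{equation}\label{eq:contra}
\Lout(\bz)>(1+\delta)\Lin(\bz).
\end{equation}
We show that $\bz$ must be typical for the tuning measure, and then that the two sides have comparable Gaussian limits.

\emph{Step 1: an exponential bound on $\Lout$.}
Since $\Lout(\bz)>0$, some $n-B$ points of $\bz$ form an element of $E_R$. By \eqref{eq:E2}, and since $1-\sigma\geq\eta$, we have $\sum_j\sigma(z_j)(1-\sigma(z_j))\geq cB$.

Let $s\in\R$ and let $\psi$ be regular. On the event where the integrand in $\Lout$ is nonzero, \eqref{eq:E1} gives
\[
1\leq\exp\Big(s\sum_jJ_j+\sum_j(1-J_j)\psi(z_j)-Bs-B\int\nu\psi+2R\sqrt B\|\psi\|_\infty\Big).
\]
Under the corresponding exponential tilt, the $J_j$ remain independent, and each variance is multiplied by at least $e^{-|s|-\|\psi\|_\infty}$. A sum of independent Bernoulli variables with total variance $\varsigma^2$ takes any given value with probability at most $C/\varsigma$. As $\omega$ is bounded and $\beta_{\rm out}\geq c/\sqrt B$, we obtain
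\begin{equation}\label{eq:tilt}
\Lout(\bz)\leq C\exp\Big(\sum_j\log\big(\sigma e^s+(1-\sigma)e^\psi\big)(z_j)-Bs-B\int\nu\psi+C\sqrt B\,(|s|+\|\psi\|_\infty)\Big).
\end{equation}

\emph{Step 2: $\Lin(\bz)$ is bounded below.}
We apply \eqref{eq:tilt} with $s=s(t)$ and $\psi=\psi_t$, for which $\sigma e^s+(1-\sigma)e^\psi=m_t/m$. By \eqref{eq:Phi}, \eqref{eq:strict} and \eqref{eq:lip},
\begin{equation}\label{eq:key}
\Lout(\bz)\leq C\exp\Big(H_\bz(t)-cB\min(\|t\|^2,\|t\|)+C\sqrt B\,\|t\|\Big)\qquad\text{for all }t\in\mathcal H.
\end{equation}
Since $\Lout(\bz)>0$, for large $B$ the function $H_\bz$ tends to infinity at infinity on $\mathcal H$. It thus has a minimizer $t^*\in\mathcal H$. Combining \eqref{eq:Lin}, \eqref{eq:contra} and \eqref{eq:key} at $t^*$ gives
\[
cB\min(\|t^*\|^2,\|t^*\|)\leq C\sqrt B\,\|t^*\|+C,
\]
so that $\|t^*\|\leq C/\sqrt B$. The Hessian of $H_\bz$ has norm at most $n$. Hence $0=H_\bz(0)\leq H_\bz(t^*)+n\|t^*\|^2/2$, and \eqref{eq:Lin} gives
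\begin{equation}\label{eq:below}
\Lout(\bz)>\Lin(\bz)\geq c .
\end{equation}

\emph{Step 3: $\bz$ is typical.}
By \eqref{eq:below}, with $\Pb_\bz$-probability at least $c/\sqrt B$, there are exactly $n-B$ points with $J_j=0$ and they form an element of $E_R$. Let $\phi$ be a continuous function of $\tau$. On this event, \eqref{eq:E2} shows that
\[
\sum_j(1-J_j)\frac{\phi(z_j)}{1-\sigma(z_j)}=B\int m\phi+o(B).
\]
The left-hand side has mean $\sum_j\phi(z_j)$ and variance $O(B)$. It is therefore within $B^{0.9}$ of its mean outside an event of probability $O(B^{-0.8})$. It follows that
\begin{equation}\label{eq:lln}
\frac1B\sum_j\phi(z_j)\longrightarrow\int m\phi .
\end{equation}
Next we apply \eqref{eq:tilt} with $s=0$ and $\psi=\pm\phi/\sqrt B$, where $\phi\in V$. The exponent equals
\[
\pm B^{-1/2}\Big(\sum_j\big((1-\sigma)\phi\big)(z_j)-B\int m(1-\sigma)\phi\Big)+O(1).
\]
The functions $(1-\sigma)\phi$ with $\phi\in V$ are exactly the linear combinations of the coordinates of $\tau$. By \eqref{eq:below}, the vector
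\[
\xi_B=B^{-1/2}\Big(\sum_j\tau(z_j)-B\int m\tau\Big)
\]
is thus bounded. We pass to a subsequence along which $\xi_B\to\xi$.

\emph{Step 4: the Gaussian limit.}
A white noise of intensity $w$ is a centred Gaussian process $X$ with $\E[X(h)X(h')]=\int whh'$. Let $X_1,\dots,X_K$ be independent white noises of intensities $a_ip_i$, and let $X_q,X_\nu$ be independent white noises of intensities $q$ and $\nu$. Both $X=\sum_iX_i$ and $X'=X_q+X_\nu$ have intensity $m$. Let $\gamma$ be the law of $X(\tau)$ given $X(1)=0$. Its support is the set of vectors orthogonal to every $w$ for which $w\cdot\tau$ is constant. This set contains each $\xi_B$, and hence $\xi$.

The variables $X_i(1)-X(\pi_i)$ are independent of $X$. So, given $X(\tau)=\xi$, the vector $(X_i(1))_{i<K}$ is Gaussian with mean $(a_i\xi_i)_{i<K}$ and covariance $\big(\int m(\pi_i\one\{i=l\}-\pi_i\pi_l)\big)_{i,l<K}$, which is nonsingular. By \eqref{eq:lln} and the central limit theorem, this is the limit law under $\Pb_\bz$ of
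\[
B^{-1/2}\big(\#\{j:I_j=i\}-n_i\big)_{i<K}.
\]
Similarly, write $\tilde U=(1,U)$. Given $X'(\tau)=\xi$, the vector $X_\nu(\tilde U)$ is Gaussian with covariance $\int m\sigma(1-\sigma)\tilde U\tilde U^\top$, and its mean $X'((1-\sigma)\tilde U)$ is a linear function of $\xi$. This is the limit law under $\Pb_\bz$ of
\[
(S_B,W_B)=B^{-1/2}\Big(B-\sum_jJ_j,\ \sum_j(1-J_j)U(z_j)\Big).
\]

These limits are also local in the lattice coordinates, by Fourier inversion as in \citet{hajek}. For fixed $y$,
\[
\sqrt B\,\E_\bz\big[\one\{S_B=0\}e^{\mathrm iy\cdot W_B}\big]=\frac1{2\pi}\int_{|\theta|\leq\pi\sqrt B}\E_\bz\big[e^{\mathrm i\theta S_B+\mathrm iy\cdot W_B}\big]\,d\theta .
\]
The integrand is bounded in modulus by $C_ye^{-c\theta^2}$, because $|\E_\bz e^{\mathrm i\alpha J_j}|\leq\exp\{-\sigma(1-\sigma)(z_j)(1-\cos\alpha)\}$. Dominated convergence and L\'evy's theorem then give the weak limit of the finite measures $\sqrt B\,\Pb_\bz(S_B=0,W_B\in\cdot)$. For the labels $I_j$, with $\alpha\in[-\pi,\pi]^{K-1}$ and $\alpha_K=0$, we have
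\[
\prod_j\big|\E_\bz e^{\mathrm i\alpha_{I_j}}\big|\leq\exp\Big(-\sum_{i<l}\sum_j(\pi_i\pi_l)(z_j)\big(1-\cos(\alpha_i-\alpha_l)\big)\Big)\leq e^{-cB\|\alpha\|^2},
\]
by \eqref{eq:lln} and Assumption \ref{ass:conn}. Finally, by Stirling's formula, $B^{(K-1)/2}\beta_{\rm in}$ converges to the density at $0$ of $(X_i(1))_{i<K}$ given $X(1)=0$. Likewise, $\sqrt B\,\beta_{\rm out}$ converges to the density at $0$ of $X_\nu(1)$ given $X'(1)=0$.

We drop the indicator of $E_R$ from $\Lout$ and use Bayes' formula. This gives
\[
\Lin(\bz)\to\ell_{\rm in}(\xi),\qquad\limsup\Lout(\bz)\leq\ell_{\rm out}(\xi),
\]
where $\ell_{\rm in}$ and $\ell_{\rm out}$ are the continuous densities, with respect to $\gamma$, of the measures
\begin{align*}
G_{\rm in}&=\Pb\big(X(\tau)\in\cdot\mid X_1(1)=\dots=X_K(1)=0\big),\\
G_{\rm out}&=\E\big[\omega_0(X_\nu(U))\,\one\{X'(\tau)\in\cdot\}\mid X_q(1)=X_\nu(1)=0\big].
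\end{align*}

\emph{Step 5: comparison of the limits.}
Replacing $\omega_0$ by $\varphi_\Gamma/\varphi_I$ increases $G_{\rm out}$. It amounts to giving the standard Gaussian vector $X_\nu(U)$ the covariance $\Gamma$, and leaves unchanged everything that is independent of it. Write a bounded function as $h=h_0+y\cdot U+h_\perp$, where $h_0$ is constant and $h_\perp$ is orthogonal to $V$ in $L^2(\nu\mu)$. After the replacement, $X'(h)$ is centred Gaussian with variance
\[
\Var_q(h)+y^\top\Gamma y+\int\nu h_\perp^2 .
\]
Orthogonality to $V$ means that $\int p_ih_\perp=\int qh_\perp=0$ for all $i$. Therefore
\[
\sum_ia_i\Var_{p_i}(h)-\Var_q(h)=\int\nu h^2-\sum_ia_i\Big(\int p_ih\Big)^2+\Big(\int qh\Big)^2=y^\top\Gamma y+\int\nu h_\perp^2 .
\]
The variance of $X'(h)$ is thus $\sum_ia_i\Var_{p_i}(h)$, which is that of $X(h)$ given $X_1(1)=\dots=X_K(1)=0$. Taking $h=w\cdot\tau$ shows that $G_{\rm out}\leq G_{\rm in}$. By continuity, $\ell_{\rm out}\leq\ell_{\rm in}$ on the whole support of $\gamma$. Since $\ell_{\rm in}(\xi)>0$ by \eqref{eq:below}, this contradicts \eqref{eq:contra} and proves \eqref{eq:dom}.

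\paragraph{Exactness and probability of success}
Let the true measure be $u\mu\in\M$, and let $A_i=\int p_iu$. With respect to $\mu^{\otimes n}$, the shuffled sample has density
\[
\Lin(\bz)\,|a|^{-n}\prod_iA_i^{-n_i}\prod_j(um)(z_j).
\]
By \eqref{eq:dom}, the numerator in step 2 vanishes wherever $\Lin$ does. The sub-probability density of $\bz$ on the event that $S$ is selected is therefore
\[
\frac{\prod_iA_i^{-n_i}}{(1+\delta)\beta_{\rm out}|a|^n}\ \prod_{j\in S}(uq)(z_j)\ \times\ \omega(\bz_{S^c})\prod_{j\notin S}(u\nu)(z_j).
\]
This is a product of a function of $\bz_S$ and a function of $\bz_{S^c}$. Given success, the returned points are thus independent with density proportional to $uq$, which is the target under $u\mu$. The same holds given failure, by Proposition \ref{prop:adm}. For $u=1$, integrating and summing over $S$ shows that the probability of success is $\E[\omega(\by)]/(1+\delta)$. We conclude with \eqref{eq:mass}. \hfill$\square$

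\subsection{Proof of Theorem \ref{thm:main}}

Part (i) follows from Proposition \ref{prop:adm}.

For (ii), consider all the versions of Algorithm \ref{alg:block} provided by Proposition \ref{prop:block}, over all tunings. If step 2 of a version succeeds with probability $s_1(\mu)$, its expected cost per output is
\[
\kappa(\mu)=|a|+(1-s_1(\mu))\,K/s_0(\mu).
\]
We may tune at $\mu$, let $a$ approach a minimizer in \eqref{eq:rho}, and let $\delta\to0$. Together with (i), this shows that the infimum of $\kappa(\mu)$ over all versions is $\rho(\mu)$.

Equip $\M$ with the sum of the total variation distances between the $K$ proposal laws. This pseudometric space is separable. The functions $s_0$ and $s_1$ are continuous on it, as each is the probability of a fixed event determined by a fixed number of draws. Each $\kappa$ is thus continuous. For every rational $y$, the open sets $\{\kappa<y\}$ cover $\{\rho<y\}$, and by Lindel\"of's theorem countably many of them suffice. We obtain a sequence of versions, with block sizes $B_k$, vectors $a^{(k)}$ and costs $\kappa_k$, such that $\inf_k\kappa_k=\rho$ on all of $\M$.

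Let $\mathcal K_N=\{k\leq\log N:B_k|a^{(k)}|\leq\log N\}$. For the finitely many $N$ for which this set is empty, we use Algorithm \ref{alg:tree}. Otherwise, we run each version $k\in\mathcal K_N$ exactly $\lceil\sqrt N\rceil$ times, discard the outputs, and record the average cost per output $\hat\kappa_k$. We then select an index $\hat k$ that minimizes $\hat\kappa_k$, run this version on new draws, and return the first $N$ outputs. Given the pilot runs, these points are independent with density $q$, so the procedure is exact.

Fix $\mu$. The pilot runs have expected cost $O(\sqrt N\log^2N)$. In one run, the cost per output is $|a^{(k)}|$ plus, in case of failure, the average cost of $B_k$ runs of Algorithm \ref{alg:tree}. Its variance is therefore bounded uniformly in $k$, and
\[
\E_\mu[\kappa_{\hat k}(\mu)]\leq\min_{k\in\mathcal K_N}\kappa_k(\mu)+2\sum_{k\in\mathcal K_N}\E_\mu|\hat\kappa_k-\kappa_k(\mu)|=\rho(\mu)+o(1)+O(N^{-1/4}\log N).
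\]
The last stage has expected cost at most $(N+\log N)\,\E_\mu[\kappa_{\hat k}(\mu)]$. With (i), this proves (ii). \hfill$\square$

\subsection{Proof of Proposition \ref{prop:gap}}

Let $K=2L$, let $\mathcal Z=\{0,\dots,L\}\times\{1,\dots,L\}$, and let $\mu=\mu_0$ be the counting measure. There are $L$ \emph{row proposals}, given by the indicators of the rows $k=1,\dots,L$. There are also $L$ \emph{column proposals}. That of column $l$ is given by the function equal to $L^2-L$ at $(0,l)$, to $1$ on the rest of the column, and to $0$ elsewhere. A column proposal thus falls outside row $0$ with probability $1/L$. Let $g$ be the sum of the row indicators, so that $q$ is uniform on $\{1,\dots,L\}^2$.

\paragraph{The bound on $\rho$}
We show that $a=(1,\dots,1)$ is admissible. Fix $h$. Let $\Lambda_k^{\rm r}$ and $\Lambda_l^{\rm c}$ be the values of $\Lambda(h)$ for the uniform laws on row $k$ and on column $l$ of $\{1,\dots,L\}^2$. Let $A_k$, $A'_l$ and $A$ be the averages of $e^h$ on that row, on that column and on the whole square. With $v_k=A_k/(LA)$, Jensen's inequality gives
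\[
\log\frac{A_l'}{A}=\log\sum_kv_k\frac{e^{h(k,l)}}{A_k}\geq\sum_kv_k\big(h(k,l)-\log A_k\big).
\]
Averaging over $l$, we obtain
\[
\Lambda_q(h)\leq\frac1L\sum_l\Lambda^{\rm c}_l+\sum_kv_k\Lambda_k^{\rm r}\leq\frac1L\sum_l\Lambda^{\rm c}_l+\sum_k\Lambda_k^{\rm r}.
\]
By concavity of the logarithm, the value of $\Lambda(h)$ for the $l$th column proposal is at least $\Lambda_l^{\rm c}/L$. Hence $\rho\leq2L=K$.

\paragraph{A single draw}
Call a column \emph{open} if, when the procedure stops, some draw from its proposal has fallen outside row $0$. We claim that almost surely one of the following holds: either all columns are open, or every row proposal, except possibly that of the row of the output, has produced a draw in an open column.

If not, there are a row $k\geq1$ and a nonempty set $S$ of columns such that the following event $\mathcal E$ has positive probability:
\begin{itemize}
\item all draws from row proposal $k$ lie in columns of $S$;
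\item all draws from the column proposals of $S$ lie in row $0$;
\item the output is not in row $k$.
\end{itemize}
Multiply $\mu$ by $\theta>1$ on $\{0,k\}\times S$. This changes only row proposal $k$ and the column proposals of $S$. It increases the probability of each value that $\mathcal E$ allows them to take, so the probability of $\mathcal E$ does not decrease. But the target probability of lying outside row $k$ tends to $0$ as $\theta\to\infty$. This contradicts exactness, and the claim follows.

Now consider the first $\lfloor L^{3/2}/8\rfloor$ requests. Count the draws from column proposals that fall outside row $0$ and, for each column, the draws from row proposals that fall in it. Given the past, each request increases any one of these $L+1$ counts with probability at most $1/L$. By Chernoff's bound, all the counts are below $\sqrt L/2$, except on an event of probability at most $(L+1)(e/4)^{\sqrt L/2}$. When they are, fewer than $\sqrt L/2$ columns are open, and together they contain fewer than $L/4$ draws from row proposals. By the claim, the procedure has not stopped. Thus $\E_\mu[T]\geq(1-o(1))L^{3/2}/8$, which exceeds $K^{3/2}/25$ for large $K$. \hfill$\square$

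\subsection{Proof of Proposition \ref{prop:coin}}

In one round, the index $i$ is chosen and the algorithm stops with probability
\[
\frac1{2w_i}\int\min(w_0p_0,w_1p_1)=\frac{\Omega\,w_{1-i}}2 .
\]
The number of rounds is therefore geometric with mean $2/\Omega$, and the output comes from $p_{1-i}$ with probability $w_{1-i}$. The bound $4/\Omega$ follows from $\Omega\leq1/\max(w_0,w_1)\leq2$.

For the lower bound, we may assume that $\Omega\leq1/10$, because $\E_\mu[T]\geq\rho\geq1$. We may also assume that $w_1\leq1/2$. Let $A=\{w_1p_1>w_0p_0\}$. Then
\[
w_0p_0(A)+w_1p_1(A^c)=\Omega w_0w_1,
\]
so that $p_0(A)\leq\Omega w_1$ and $p_1(A^c)\leq\Omega$. In particular $0.9\,w_1\leq q(A)\leq1/2+1/40$.

Multiply $\mu$ by $10/w_1$ on $A$, and use primes for the new laws. The total variation distance between $p_0$ and $p_0'$ is at most $10p_0(A)/w_1\leq10\,\Omega$. That between $p_1$ and $p_1'$ is at most $p_1(A^c)\leq\Omega$. Also $q'(A^c)\leq w_1/(10\,q(A))\leq1/9$, so that $q'(A)-q(A)\geq1/3$.

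Run the procedure under both measures with the same auxiliary numbers, coupling each pair of draws maximally. The outputs differ with probability at most $10\,\Omega\,\E_\mu[T]$. By exactness, this probability is at least $1/3$. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:closed}}

Let $v=\E_q[x^2]=1-\Psi$. We have $p_1=(1+x)q$, $p_0=(1-x)q$ and $\E_q[x]=0$. Hence $\Var_q(x)=v$, while the variances of $x$ under $p_1$ and $p_0$ are $v\Psi\pm\E_q[x^3]$. If $v>0$, Proposition \ref{prop:adm}(iii) gives $\rho\geq1/(2\Psi)$ in general, and $\rho\geq1/\Psi$ in the symmetric case. If $v=0$, these bounds follow from $\rho\geq1$. The bound $\rho\leq1+2/\Psi$ follows from Proposition \ref{prop:coin}, as $\Omega=2\int\min(p_0,p_1)\geq\Psi$.

\paragraph{The symmetric case}
Assume \eqref{eq:cond}, and let $\zeta=1-x^2$ and $b=\Psi/v$, so that $1/v=1+b$. Since $\Psi^2\leq\E_q[\zeta^2]\leq\Psi v^2$, we have $v>0$ and $b\leq1$. We show that $a_0=a_1=1/(2\Psi)$ is admissible.

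Normalize $h$ so that $\E_q[e^h]=1$, and set $\theta=\E_q[xe^h]$ and $y=\theta^2<1$. Then
\[
\Lambda_{p_0}(h)+\Lambda_{p_1}(h)=\log(1-y)+2\Lambda_q(h).
\]
What must be proved is therefore
\begin{equation}\label{eq:goal}
2\Lambda_q(h)\geq-(1+b)\log(1-y).
\end{equation}
For $|k|<1$, Jensen's inequality applied to $\E_q[e^h(1-kx)]=1-k\theta$, together with the symmetry of $x$, gives
\[
2\Lambda_q(h)\geq\E_q\log(1-k^2x^2)-2\log(1-k\theta).
\]
We take $k=\theta/(v+\Psi y)$, for which
\[
1-k\theta=\frac{v(1-y)}{v+\Psi y},\qquad 1-k^2=\frac{v^2(1-y)(1-b^2y)}{(v+\Psi y)^2}>0 .
\]
Let $Y=k^2/(1-k^2)$, which satisfies $v^2Y\geq y/(1-y)$. Since $1-k^2x^2=(1-k^2)(1+\zeta Y)$,
\[
2\Lambda_q(h)\geq-\log(1-y)+\log(1-b^2y)+\E_q\log(1+\zeta Y).
\]
The function $\zeta\mapsto\zeta^{-1}\log(1+\zeta Y)=\int_0^Y(1+\zeta w)^{-1}dw$ is convex and nonincreasing. Under the probability density $\zeta q/\Psi$, the mean of $\zeta$ is at most $v^2$ by \eqref{eq:cond}. Jensen's inequality then gives
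\[
\E_q\log(1+\zeta Y)\geq\frac{\Psi}{v^2}\log(1+v^2Y)\geq-(b+b^2)\log(1-y).
\]
Finally $\log(1-b^2y)\geq b^2\log(1-y)$ by concavity, and \eqref{eq:goal} follows.

\paragraph{The Gaussian case}
Let the means be $\mp\Delta/2$. Then $x(z)=\tanh(\Delta z/2)$, and $q$ is the standard Gaussian density multiplied by $e^{-\Delta^2/8}\cosh(\Delta z/2)$. The law of $x$ is symmetric, $\Psi\leq e^{-\Delta^2/8}$, and
\[
\frac{\E_q[\zeta^2]}{\Psi}=\frac{\int_\R\sech^3(w)\,e^{-2w^2/\Delta^2}\,dw}{\int_\R\sech(w)\,e^{-2w^2/\Delta^2}\,dw}\leq\frac12\,e^{\pi^2/(2\Delta^2)} .
\]
Here we used $\int\sech^3=\pi/2$ for the numerator. For the denominator, we applied Jensen's inequality to the density $\sech/\pi$, whose second moment is $\pi^2/4$. For $\Delta\geq4$, the right-hand side is below $0.69$, while $(1-\Psi)^2\geq(1-e^{-2})^2>0.74$. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:nogain}}

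We may assume that $p_0\neq p_1$ and that $V_{\rm saris}(q)$ is finite. Let $a$ be admissible with positive entries, and set $s=a_1/|a|$ and $h=sp_1/((1-s)p_0+sp_1)$. Then $\E_{p_0}[h]=sI_s$ and $\E_{p_1}[h]=1-(1-s)I_s$, and a direct computation gives
\[
(1-s)\Var_{p_0}(h)+s\Var_{p_1}(h)=s(1-s)I_s(1-I_s).
\]
By the Cauchy--Schwarz inequality and Proposition \ref{prop:adm}(iii),
\[
(1-I_s)^2=\Big(\int(h-\E_q[h])(p_1-p_0)\Big)^2\leq|a|\,s(1-s)I_s(1-I_s)\int\frac{(p_0-p_1)^2}{q}.
\]
As $I_s<1$, this means that $|a|\,V_{\rm saris}(q)\geq V_{\rm bridge}(s)$. Taking the infimum over $a$ completes the proof. \hfill$\square$

\end{document}
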